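\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\emb}{\operatorname{emb}}

\title{Robust Alignment of Sparse Random Graphs:\\ A Phase Transition at Corruption Rate $1/\sqrt{d}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the alignment of two correlated Erd\H{o}s--R\'enyi graphs of average degree $d=n^{o(1)}$ after an adversary has edited $\epsilon nd$ edges of each. Exhaustive search tolerates a constant $\epsilon$. Efficient robust algorithms were known only for dense inputs. We show that the sparse problem has a barrier at $\epsilon\approx 1/\sqrt d$. When $\epsilon\le 1/(\sqrt d\,\mathrm{polylog}\,n)$ and $\mathrm{polylog}\,n\le d\le n^{1/\log\log n}$, an algorithm that compares vertex signatures of polylogarithmic length matches almost all vertices in nearly quadratic time, at every correlation above Otter's threshold. When $\epsilon\ge C/\sqrt d$, at any fixed correlation below one, the adversary defeats every algorithm based on signatures of $n^{c/\log d}$ bits, whatever its running time. The same adversary prevents polynomials of degree $n^{c/\log d}$ from strongly separating correlated graphs from independent ones. Both lower bounds follow from one fact: a short label-invariant summary of a subsampled random regular graph carries only a bounded amount of information about that graph.
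\end{abstract}

\section{Introduction}
Let $A$ and $B$ be two graphs on the vertex set $[n]$, identified with their adjacency matrices. \emph{Graph alignment} asks for the relabeling under which they share the most edges:
\begin{align}
\max_{\tau\in S_n}\ \sum_{i<j}A_{ij}B_{\tau(i)\tau(j)}. \label{eq:qap}
\end{align}
A standard application is the de-anonymization of social networks \cite{NS09}. There the graphs are sparse, and whoever releases them may edit them in order to obstruct the alignment.

Problem \eqref{eq:qap} is intractable in the worst case, but it is well understood on correlated Erd\H{o}s--R\'enyi graphs \cite{PG11}. For average degree $n^{o(1)}$, polynomial-time algorithms succeed when the squared correlation exceeds Otter's constant $\alpha\approx0.338$ \cite{MWXY23,GMS24}, and low-degree polynomials fail below it \cite{DDL25}. The algorithms compute a signature of each vertex from its own graph and then compare signatures.

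These guarantees assume that all of the noise is random. Ameen and Hajek \cite{AH24} observed in experiments that common algorithms degrade quickly under deliberate corruption. Li \cite{Li25} asked whether efficient alignment can withstand a small fraction of adversarial perturbations, and gave such an algorithm for dense inputs. The sparse case has remained open. We determine how much corruption signature algorithms can tolerate there, up to a polylogarithmic factor. The answer is a vanishing fraction of the edges.

\subsection{Corrupted Erd\H{o}s--R\'enyi Model}
Fix $s\in(0,1)$. Throughout, $d\to\infty$ and $d=n^{o(1)}$. In the \emph{correlated model}, we draw a parent graph from $G(n,d/(sn))$ and subsample its edges twice, independently, keeping each with probability $s$. The first subsample is $A$. The second, relabeled by a uniform permutation $\pi$, is $B$. Each graph has law $G(n,d/n)$, and the edge correlation is $s-o(1)$. In the \emph{independent model}, $A$ and $B$ are independent samples of $G(n,d/n)$.

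An adversary sees all of this data. It adds or deletes at most $\epsilon nd$ edges in each graph, and we observe the results $\tilde A,\tilde B$. The parameters $s$ and $d$ are known. A \emph{$b$-bit signature algorithm} is an estimator of the form
\begin{align*}
\hat\pi(i)=\omega\big(\sigma(\tilde A,i),\tilde B\big),\qquad \sigma(\tilde A,i)\in\{0,1\}^b .
\end{align*}
The maps $\sigma$ and $\omega$ are arbitrary and may share random bits. In particular, $\sigma$ may inspect all of $\tilde A$, the decoder $\omega$ sees all of $\tilde B$, and neither has to be efficient.

\subsection{Main Contributions}
Our first result is a pair of lower bounds. With $O(\sqrt d)$ edits per vertex on average, the adversary defeats all signature algorithms with $n^{c/\log d}$ bits and all polynomial tests of degree $n^{c/\log d}$. This holds for $s$ arbitrarily close to one, where the uncorrupted problem is easy. For polylogarithmic $d$, the quantity $n^{c/\log d}$ is $n^{\Omega(1/\log\log n)}$, while the polynomials used in \cite{MWXY23} have degree $O(\log n)$.

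Our second result shows that the rate $1/\sqrt d$ is the right one. If $\epsilon$ is smaller by a polylogarithmic factor, an efficient signature algorithm recovers almost all of $\pi$ for every $s^2>\alpha$. To our knowledge, this is the first efficient algorithm for sparse graph alignment with a guarantee against adversarial edits that may touch every vertex.

The lower bounds are unconditional, but they concern the two classes just named. For general polynomial-time algorithms, the low-degree bound is evidence of hardness of the kind usual in this area \cite{Hop18,KWB22,DDL25}. It is not a proof, and the underlying heuristic has known exceptions \cite{HW21}.

\subsection{Related Work}
Signatures for uncorrupted graphs include degree profiles \cite{DMWX21}, partition trees \cite{MRT23} and tree counts \cite{MWXY23}. For polynomially large degree, Ding and Li \cite{DL26} handle every constant correlation. The papers closest to ours are \cite{AH24,Li25,DDL25}. The first analyzes exhaustive-search estimators when nodes are corrupted. The second treats correlated Gaussian matrices that are corrupted on a principal minor. The third proves low-degree hardness without an adversary, for $s^2<\alpha$ and degrees up to $\exp(o(\min\{\log n/\log d,\sqrt{\log n}\}))$. Table~\ref{tab} lists the efficient algorithms and the lower bounds.

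\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Paper}&\textbf{Regime}&\textbf{Corruption}&\textbf{Result}\\
\hline
\cite{MRT23}&sparse, $s$ near $1$&none&polynomial time\\
\cite{MWXY23}&sparse or dense, $s^2>\alpha$&none&polynomial time\\
\cite{Li25}&dense&minor of side $o(n/\log^{20}n)$&polynomial time\\
\cite{DDL25}&sparse, $s^2<\alpha$&none&low-degree bound\\
\hline
This paper&sparse, $s^2>\alpha$&$\epsilon\le d^{-1/2}/\mathrm{polylog}\,n$&time $n^2\,\mathrm{polylog}\,n$\\
This paper&sparse, any $s<1$&$\epsilon\ge 3(sd)^{-1/2}$&signature and low-degree bounds\\
\hline
\end{tabular}
\caption{Alignment of correlated random graphs with and without an adversary.}\label{tab}
\end{table}

Our proofs borrow several ideas. In the lower bound, we exclude small dense subgraphs as in \cite{DDL25}, remove leaves from subgraph counts of regular graphs as in \cite{BMR21}, and use the local-to-global method for random walks on complexes \cite{KO20,AL20}. Our algorithm is a form of approximate message passing \cite{BM11}, whose stability under corruption is exploited in \cite{IS25,Li25}. Its first layers use the tree-indexed Hermite basis of \cite{GMS24}. Its later layers repeatedly square the number of features, following Ding and Li \cite{DL26}.

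\section{Main Result}
The following theorem describes the two sides of the transition. Logarithms are natural.

\begin{theorem}\label{thm}
Fix $s\in(0,1)$. There is a constant $C=C(s)$ such that the following hold for large $n$.
\begin{itemize}
\item \textbf{Hardness:} Let $\epsilon\ge3/\sqrt{sd}$ and $D=n^{(1-s)/(800\log d)}$. There are adversaries for the correlated and the independent model, each within budget with probability $1-o(1)$, whose output laws $\bbP$ and $\bbQ$ have two properties.
\begin{enumerate}
\item[(a)] Under $\bbP$, every signature algorithm with at most $D$ bits matches at most $C\sqrt n$ vertices correctly in expectation.
\item[(b)] Every polynomial $f$ of degree at most $D$ in the entries of $(\tilde A,\tilde B)$ satisfies
\[|\E_\bbP f-\E_\bbQ f|\le C\sqrt{\operatorname{Var}_\bbQ f}.\]
\end{enumerate}
\item \textbf{Recovery:} Let $s^2>\alpha$, $(\log n)^C\le d\le n^{1/\log\log n}$ and $\epsilon\le d^{-1/2}(\log n)^{-C}$. There is a signature algorithm with $\mathrm{polylog}\,n$ bits that, against every adversary, matches $n-o(n)$ vertices correctly with probability $1-o(1)$. It uses $n^2\,\mathrm{polylog}\,n$ arithmetic and trigonometric operations.
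\end{itemize}
\end{theorem}

An adversary that makes no edits whenever it would exceed its budget produces laws within $o(1)$ of $\bbP$ and $\bbQ$ in total variation. So, with the budget strictly enforced, the algorithms in (a) still match only $o(n)$ vertices. Statement (b) rules out strong separation, which requires the gap between the means to be of larger order than the standard deviations. It bears on recovery through the next corollary.

\begin{corollary}\label{cor}
Let $\epsilon\ge 3/\sqrt{sd}$ and fix $\gamma>0$. Suppose that, against every adversary, an algorithm returns a permutation that agrees with $\pi$ on at least $\gamma n$ vertices with probability $1-o(1)$. Then one call to it and $O(n^2)$ further steps distinguish $\bbP$ from $\bbQ$ with error $o(1)$.
\end{corollary}

The corrupted graphs still contain enough information to recover $\pi$ far above the transition.

\begin{proposition}\label{prop}
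Fix $\epsilon>0$. With probability $1-o(1)$, every maximizer of \eqref{eq:qap} for $(\tilde A,\tilde B)$ disagrees with $\pi$ on at most $13\epsilon n/s$ vertices.
\end{proposition}

Both statements are proved in Appendix~\ref{app:overlap}.

To see where $1/\sqrt d$ comes from, note that the neighborhood of a typical vertex is a tree. What identifies it is the pattern of degree fluctuations that $A$ and $B$ inherit from their parent. These fluctuations have size $\sqrt d$. Far fewer than $\sqrt d$ edits per vertex barely move them, whereas $O(\sqrt d)$ edits per vertex can make the parent regular. The shared information then lies in subgraphs without leaves. A shape with $k$ edges contributes roughly $s^{2k}$ to the signal. There are about $\alpha^{-k}$ trees, which explains Otter's threshold. By contrast, the number of leafless shapes that occur in a sparse random graph grows too slowly to offset $s^{2k}$, as long as $k\le n^{c/\log d}$.

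\section{Proof of Theorem~\ref{thm}}
The letter $C$ denotes constants that depend only on $s$ and may change from line to line.

\subsection{Part I: Hardness}
Let $\Delta$ be an even integer with $|\Delta-d/s|\le1$, and let $m=n\Delta/2$. Give each vertex $\Delta$ half-edges, and let $R$ be a uniform perfect matching of the $2m$ half-edges. We also view $R$ as a $\Delta$-regular multigraph. Keep each edge of $R$ independently with probability $s$ to obtain a partial matching $R_s$. Let $H$ be the simple graph obtained from $R_s$ by deleting loops and merging parallel edges. Let $H'$ be a second such graph, independent of $H$ given $R$.

Put $\beta=4\log(16\Delta)/\log n$. Let $\calE$ be the event that every subgraph of $R$ with $v$ vertices and $e\le\sqrt n$ edges satisfies $e-v\le\beta e$. We define the two laws as follows.
\begin{itemize}
\item Under $\bbP$, we condition on $\calE$, draw $\pi$ uniformly and independently, and set $(\tilde A,\tilde B)=(\pi^{-1}H,H')$.
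\item Under $\bbQ$, the graphs $\tilde A$ and $\tilde B$ are independent copies of $H$, with no conditioning.
\end{itemize}

\begin{claim}\label{cl:couple}
We have $\Pr(\calE)=1-o(1)$. Moreover, $\bbP$ can be coupled with the correlated model, with the same $\pi$, so that with probability $1-o(1)$ each graph differs from its counterpart in at most $3n\sqrt{d/s}$ edges. The same holds for $\bbQ$ and the independent model.
\end{claim}

The proof is in Appendix~\ref{app:couple}. The adversaries sample their output from these couplings, conditionally on the clean data.

Call a function $f(H,w)$ of a graph and a vertex \emph{invariant} if it is unchanged when $H$ and $w$ are relabeled together. Write $\bar f(R,w)=\E[f(H,w)\mid R]$. The next lemma, proved in Section~\ref{sec:key}, says that even a very large family of invariant functions depends little on $R$ in total. Its expectations are not conditioned on $\calE$.

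\begin{lemma}\label{lem:key}
Let $f_1,\dots,f_M$ be invariant functions with $M\le\exp(D^2)$. Suppose that the matrix with entries $\E[f_a(H,1)f_b(H,1)]$ has operator norm at most $1$. Then
\begin{align*}
\sum_{a=1}^M\E\big[\one_\calE\,\bar f_a(R,1)^2\big]\le C .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm} (Part I)]
For (a), fix the random bits of the algorithm. For each signature $a$, define
\begin{align*}
p_a(H,w)=\Pr_\pi\big(\sigma(\pi^{-1}H,\pi^{-1}(w))=a\big),\qquad q_a=\E\,p_a(H,1),\qquad f_a=p_a/\sqrt{q_a},
\end{align*}
and discard the signatures with $q_a=0$. The $f_a$ are invariant. Since $(p_a)_a$ is a probability vector, Jensen's inequality gives $\E(\sum_ac_af_a)^2\le\E\sum_ap_ac_a^2/q_a=\sum_a c_a^2$. So Lemma~\ref{lem:key} applies.

The vertex $\pi^{-1}(w)$ is matched correctly exactly when its signature $a$ satisfies $\omega(a,H')=w$. Given $R$, the pair $(H,\pi)$ is independent of $H'$. Hence the expected number of correct matches is
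\begin{align*}
\E\Big[\sum_a\sqrt{q_a}\,\bar f_a\big(R,\omega(a,H')\big)\Bigm|\calE\Big]
\le\E\Big[\Big(\sum_a\sum_{w=1}^n\bar f_a(R,w)^2\Big)^{1/2}\Bigm|\calE\Big]\le\sqrt{\frac{Cn}{\Pr(\calE)}} .
\end{align*}
The first step is Cauchy--Schwarz with $\sum_aq_a=1$. The second uses Jensen's inequality, the symmetry among the vertices $w$, and the lemma.

For (b), we may assume $\E_\bbQ f=0$. Both laws are unchanged when either graph is relabeled. Averaging $f$ over such relabelings therefore preserves both means and does not increase $\E_\bbQ f^2$. After averaging, $f$ is a linear combination of products of an invariant polynomial in $\tilde A$ and one in $\tilde B$, each of degree at most $D$.

These invariant polynomials are spanned by the counts of graphs with at most $D$ edges and no isolated vertices. Their dimension is thus at most $(2D)^{2D}\le\exp(D^2)$. Let $(f_a)$ be an orthonormal basis for them, as functions on the support of $H$. Write $f=\sum_{a,b}c_{ab}f_a(\tilde A)f_b(\tilde B)$. Then $\E_\bbQ f^2=\|c\|_F^2$, and by Lemma~\ref{lem:key},
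\[
|\E_\bbP f|=\Big|\E\Big[\sum_{a,b}c_{ab}\bar f_a(R)\bar f_b(R)\Bigm|\calE\Big]\Big|\le\|c\|_F\,\E\Big[\sum_a\bar f_a(R)^2\Bigm|\calE\Big]\le C\|c\|_F. \qedhere
\]
\end{proof}

\subsection{Part II: Recovery}
We compute the signatures by message passing with bounded activations. We first analyze the iteration on the clean graphs, and then bound its sensitivity to the edits. The activations come from the following claim, proved in Appendix~\ref{app:design}.

\begin{claim}\label{cl:design}
Let $s^2>\alpha$. There are constants $C_0,\kappa$ such that, for large $n$, we can choose a depth $T=O(\log\log\log n)$, dimensions $K_t\le(\log n)^\kappa$, maps $\phi_t:\bbR^{K_t}\to\bbR^{K_{t+1}}$ and diagonal matrices $\Lambda_t$ with entries in $(0,1)$ that have the properties below. Here $K_0=0$, $K_1=1$, and $\phi_0$ is the constant $1$.
\begin{enumerate}
\item[(i)] Let $g,g'$ be jointly Gaussian standard vectors in $\bbR^{K_t}$ with $\E gg'^\top=\Lambda_t$. Then $\E\phi_t(g)\phi_t(g)^\top=I$ and $s\,\E\phi_t(g)\phi_t(g')^\top=\Lambda_{t+1}$.
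\item[(ii)] Each coordinate of $\phi_t$ is a trigonometric polynomial with at most $C_0$ terms and $C_0$ variables. Its derivatives of orders $0$ to $4$ are bounded by $C_0$.
\item[(iii)] With $K=K_T$, we have $\Lambda_T\succeq rI$ for some $r>0$ with $Kr^2\ge\log^2n$.
\end{enumerate}
\end{claim}

\paragraph{The algorithm.} Let $J$ be the all-ones matrix, and set $\tilde W=(\tilde A-\frac dnJ)/\sqrt d$. Let $O_t=\E\nabla\phi_t(g)$ be the mean Jacobian under a standard Gaussian. For $t=0,\dots,T-1$, compute
\begin{align}
x_i^{t+1}=\sum_j\tilde W_{ij}\,\phi_t(x_j^t)-O_t\,\phi_{t-1}(x_i^{t-1}), \label{eq:amp}
\end{align}
where the last term is absent for $t=0$. If $\|x_i^T\|\le10\sqrt K$, the signature $z_i$ is $x_i^T$ with its entries rounded toward zero to multiples of $1/n$. Otherwise $z_i=0$. Compute $z_j'$ from $\tilde B$ in the same way, and return
\[\hat\pi(i)=\arg\max_j\langle z_i,z_j'\rangle .\]
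The signature length and the operation count are as stated in the theorem.

\paragraph{The clean fields.} The algorithm commutes with relabeling, apart from ties, which we count as errors. So we take $\pi$ to be the identity. Choosing $C\ge4\kappa$ in the theorem gives
\begin{align}
d\ge K^4,\qquad\epsilon\sqrt d\le K^{-4},\qquad r\ge K^{-1/2}\log n,\qquad C^T=K^{o(1)},\qquad d^{\,T}=n^{o(1)}. \label{eq:par}
\end{align}
On any graph, define \emph{messages} and \emph{fields} by
\begin{align}
y^{t+1}_{i\to j}=\frac1{\sqrt d}\Big(\sum_{l\sim i,\ l\ne j}\phi_t(y^t_{l\to i})-d\mu_t\Big),\qquad
y^{t+1}_i=\frac1{\sqrt d}\Big(\sum_{l\sim i}\phi_t(y^t_{l\to i})-d\mu_t\Big). \label{eq:field}
\end{align}
Here $\mu_t=\E\phi_t(Y^t)$, where $Y^t$ is the field at the root of a Galton--Watson tree with Poisson$(d)$ offspring. Let $y^t_i$ be the fields in $A$. Write $y_i=y_i^T$, and let $y_i'$ be the corresponding field in $B$.

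Put $W=(A-\frac dnJ)/\sqrt d$. Let $\calG$ be the event that all parent degrees are at most $2d/s$, and that $W$ and its analogue for $B$ have operator norm at most $3$. For $d\gg\log^4n$, we have $\|A-\E A\|\le(2+o(1))\sqrt d$ with probability $1-o(1)$ \cite{Vu07}. Together with a Chernoff bound, this gives $\Pr(\calG)=1-o(1)$. For a random array $v=(v_{i,a})$ indexed by vertices $i$ and coordinates $a$, define
\[|v|_*=\max_a\Big(\E\Big[\one_\calG\,\frac1n\sum_iv_{i,a}^2\Big]\Big)^{1/2}.\]

The next two lemmas say that the clean fields nearly solve \eqref{eq:amp} and that they identify the vertices. They are proved in Appendices~\ref{app:res} and~\ref{app:sep}.

\begin{lemma}\label{lem:res}
Uniformly in $t<T$, we have
$y_i^{t+1}=\sum_jW_{ij}\phi_t(y_j^t)-O_t\phi_{t-1}(y_i^{t-1})+\rho_i^t$ with $|\rho^t|_*\le K^{-2+o(1)}$.
\end{lemma}

Call a vertex \emph{tame} if its ball of radius $T$ in the parent graph induces a tree. Let $k=\lceil(200/r)^2\rceil$.

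\begin{lemma}\label{lem:sep}
With probability $1-o(1)$, all but $\sqrt n$ vertices are tame, and
\begin{enumerate}
\item[(a)] $\langle y_i,y_i'\rangle\ge0.9Kr$ for all but $o(n)$ vertices $i$;
\item[(b)] $\langle y_i,y_j'\rangle\le0.1Kr$ for all tame $i\ne j$;
\item[(c)] $\|\sum_{i\in I}y_i\|$ and $\|\sum_{i\in I}y_i'\|$ are at most $9\sqrt{K|I|}$ for every set $I$ of at most $k$ tame vertices.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm} (Part II)]
Let $b_i=\sum_j|\tilde W_{ij}-W_{ij}|$. The budget gives $\frac1n\sum_ib_i\le2\epsilon\sqrt d\le2K^{-4}$. Put $u_i^t=\phi_t(x_i^t)-\phi_t(y_i^t)$, with $u^0=u^{-1}=0$. By \eqref{eq:amp} and Lemma~\ref{lem:res},
\begin{align}
x_i^{t+1}-y_i^{t+1}=\sum_j(\tilde W-W)_{ij}\phi_t(x_j^t)+\Big(\sum_jW_{ij}u_j^t-O_tu_i^{t-1}-\rho_i^t\Big). \label{eq:diff}
\end{align}
Each coordinate of the first term is at most $C_0b_i$ in absolute value. Each row of $O_t$ has at most $C_0$ nonzero entries, all bounded by $C_0$. So the bracket has $|\cdot|_*$ norm at most $3|u^t|_*+C|u^{t-1}|_*+|\rho^t|_*$.

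Each coordinate of $\phi_{t+1}$ is a bounded Lipschitz function of at most $C_0$ variables. The first term of \eqref{eq:diff} therefore changes it by at most $C\min\{1,b_i\}\le C\sqrt{b_i}$. It follows that
\[|u^{t+1}|_*\le C\big(|u^t|_*+|u^{t-1}|_*+K^{-2+o(1)}\big).\]
Since $C^T=K^{o(1)}$, we get $|u^t|_*\le K^{-2+o(1)}$ for all $t<T$. One more use of \eqref{eq:diff} gives
\[\E\Big[\one_\calG\,\frac1n\sum_i\frac{\|x_i^T-y_i\|}{\sqrt K}\Big]\le K^{-2+o(1)}.\]
Call $i$ \emph{good} if it is tame, $\|x_i^T-y_i\|\le r\sqrt K/200$, and the same bound holds on the side of $B$. Call it \emph{bad} otherwise. By \eqref{eq:par}, $k/r=O(K^{3/2})$. Markov's inequality then shows that there are $o(n/k)$ bad vertices with probability $1-o(1)$.

Assume the conclusions of Lemma~\ref{lem:sep}. For good $i$, part (c) gives $\|y_i\|\le9\sqrt K$. So its signature is not set to zero, and $\|z_i-y_i\|\le r\sqrt K/100$. The same holds for $z_i'$. Hence $|\langle z_i,z_j'\rangle-\langle y_i,y_j'\rangle|\le0.2Kr$ for good $i,j$.

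Let $i$ be a good vertex that satisfies (a). Its score with its true partner is at least $0.7Kr$, and its score with any other good vertex is at most $0.3Kr$. It can thus be mismatched only if some bad $j$ has $\langle z_i,z'_j\rangle\ge 0.7Kr$, which implies $\langle y_i,z_j'\rangle\ge Kr/2$. If this held for a single $j$ and a set $I$ of $k$ good vertices, then (c) would give
\[\frac{kKr}2\le\Big\langle\sum_{i\in I}y_i,\,z_j'\Big\rangle\le90K\sqrt k,\]
contrary to the choice of $k$. So each bad vertex attracts fewer than $k$ good ones, and the total number of errors is $o(n)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{sec:key}
Write $\delta=1-s$. In this section $k$ is a free integer parameter. A function of $R$ has \emph{degree at most $k$} if it is a linear combination of indicators $\one\{F\subseteq R\}$ of partial matchings $F$ with at most $k$ edges. The proof combines two claims. The first says that subsampling makes every function close to one of low degree.

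\begin{claim}\label{cl:noise}
For each $0\le k\le\sqrt n$, there is an orthogonal projection $\Pi_k$ on functions of $R$ with the following properties. It commutes with permutations of the half-edges, its range consists of functions of degree at most $k$, and for every function $g$ of $R_s$,
\[\big\|(I-\Pi_k)\,\E[g\mid R]\big\|_2^2\le2\exp\big(-\delta(k+1)/4\big)\,\|g\|_2^2 .\]
\end{claim}

The second says that a sparse regular graph has few invariants of low degree. Let $\Gamma$ be the group of permutations of the half-edges that preserve their partition into vertices and map vertex $1$ to itself.

\begin{claim}\label{cl:dim}
For $0\le k\le\sqrt n$, the restrictions to $\calE$ of the $\Gamma$-invariant functions of degree at most $k$ form a space of dimension at most
$N_k=\lfloor(k+1)^{9\beta k+10}\exp(3\sqrt k)\rfloor$.
\end{claim}

The claims are proved in Appendices~\ref{app:noise} and~\ref{app:dim}.

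\begin{proof}[Proof of Lemma~\ref{lem:key}]
Define a linear map $L$ from $\bbR^M$ to square-integrable functions of $R$ by
\[Lc=\one_\calE\sum_ac_a\bar f_a(R,1).\]
Let $\varsigma_1\ge\dots\ge\varsigma_M$ be its singular values. The sum in the lemma equals $\sum_j\varsigma_j^2$. By assumption, $g=\sum_ac_af_a(H,1)$ has $\|g\|_2\le\|c\|$, so $\varsigma_1\le1$.

The function $\E[g\mid R]$ is $\Gamma$-invariant, and therefore so is its image under $\Pi_k$. By Claim~\ref{cl:dim}, the map $c\mapsto\one_\calE\Pi_k\E[g\mid R]$ has rank at most $N_k$. Claim~\ref{cl:noise} bounds its distance from $L$ in operator norm. Hence
\begin{align}
\varsigma_j^2\le2\exp\big(-\delta(k+1)/4\big)\qquad\text{for all } j>N_k. \label{eq:sv}
\end{align}
Define $k_*$ by $k_*+1=\lfloor\exp(\delta/(72\beta))\rfloor$. For large $n$, we have $n^{\delta/(300\log d)}\le k_*+1\le\sqrt n$. For $k\le k_*$, we have $9\beta\log(k+1)\le\delta/8$. Grouping the indices $j$ between consecutive values of $N_k$ and applying \eqref{eq:sv} gives
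\begin{align*}
\sum_j\varsigma_j^2&\le2\sum_{k=0}^{k_*}N_k\exp(-\delta k/4)+2M\exp\big(-\delta(k_*+1)/4\big)\\
&\le2\sum_{k\ge0}(k+1)^{10}\exp\big(3\sqrt k-\delta k/8\big)+2\exp\big(D^2-\delta(k_*+1)/4\big).
\end{align*}
The series converges to a constant that depends only on $s$. The last term tends to zero, because $D^2=n^{\delta/(400\log d)}$ and $\log n/\log d\to\infty$.
\end{proof}

\section{Conclusion and Future Work}
For sparse correlated graphs above Otter's threshold, signature algorithms tolerate a corruption rate of $1/\sqrt d$, up to a polylogarithmic factor, and no more. Low-degree tests also fail above this rate, although exhaustive search tolerates a constant rate.

Two questions remain. The first is whether the polylogarithmic factor in the recovery guarantee can be replaced by a constant. The second is whether the hardness of distinguishing $\bbP$ from $\bbQ$ follows by reduction from a standard average-case assumption. By Corollary~\ref{cor}, this would extend the barrier to all efficient alignment algorithms.

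\appendix
\section{Edge Overlap}\label{app:overlap}
Take $\pi$ to be the identity and fix $\gamma>0$. The following facts about the clean graphs hold with probability $1-o(1)$.
\begin{enumerate}
\item[(F1)] In the correlated model, every set of at least $\gamma n$ vertices contains at least $s\gamma^2nd/3$ edges of $A\cap B$, and touches at least $s\gamma nd/3$ of them.
\item[(F2)] In the correlated model, every permutation maps fewer than $6n$ parent edges to different parent edges.
\item[(F3)] In the independent model, every permutation has overlap less than $2n$ in \eqref{eq:qap}.
\end{enumerate}
For (F1), note that $A\cap B\sim G(n,sd/n)$. A Chernoff bound gives failure probability $\exp(-\Omega(nd))$ for each set, and there are at most $2^n$ sets.

For (F2), suppose that a permutation $\tau$ has $6n$ such edges $e$. Each set $\{e,\tau(e)\}$ meets at most two others, so we can select $2n$ disjoint ones. The probability that this happens for some $\tau$ is at most $n!\binom{n^2}{2n}(d/(sn))^{4n}=n^{-n+o(n)}$. The same bound proves (F3).

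\begin{proof}[Proof of Corollary~\ref{cor}]
Compute the overlap of $\tilde A$ and $\tilde B$ under the returned permutation. By Claim~\ref{cl:couple}, with probability $1-o(1)$ it differs from the clean overlap by $O(n\sqrt d)=o(nd)$. Under $\bbP$ it is therefore at least $s\gamma^2nd/4$, by (F1). Under $\bbQ$ it is $o(nd)$, by (F3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\gamma=13\epsilon/s$, and let $\tau$ move at least $\gamma n$ vertices. At most $n/2$ pairs that contain a moved vertex are mapped to themselves. By (F1) and (F2), the clean overlap of $\tau$ is smaller than that of the identity by at least $s\gamma nd/3-7n>4\epsilon nd$. The edits change each overlap by at most $2\epsilon nd$, so $\tau$ is not a maximizer.
\end{proof}

\section{Technical Details for Part I: Hardness}
\subsection{Proof of Claim~\ref{cl:couple}}\label{app:couple}
Any $e\le\sqrt n$ given pairs of half-edges all belong to $R$ with probability at most $m^{-e}$. For $v<e$, the expected number of subgraphs with $v$ vertices and $e$ edges is therefore at most
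\[\binom nv\frac{(v^2\Delta^2/2)^e}{e!}\,m^{-e}\le\Big(\frac{3n}v\Big)^v\Big(\frac{3v\Delta}n\Big)^e\le(9\Delta)^e\,n^{-(e-v)/2}.\]
If $e-v>\beta e$, then also $e-v\ge1$. Thus $n^{-(e-v)/2}\le n^{-1/4}n^{-\beta e/4}=n^{-1/4}(16\Delta)^{-e}$. Summing over $v$ and $e$ gives $\Pr(\calE^c)=O(n^{-1/4})$. It is thus enough to construct the coupling without conditioning on $\calE$.

Take an infinite word of independent uniform letters from $[n]$, and read its consecutive disjoint pairs as edges. Let $G_0$ be the multigraph formed by the first $N$ edges. Here $N$ is an independent Poisson variable with mean $\lambda n^2/2$, and $\lambda=-\log(1-d/(sn))$. The simple graph underlying $G_0$ has law $G(n,d/(sn))$, and we use it as the parent. With probability $1-o(1)$, we have $|N-m|\le n$, and at most $n$ pairs have multiplicity two or more, since their expected number is $O(d^2)$.

Now consider the first $2m$ letters. For each letter that occurs more than $\Delta$ times, erase a uniformly chosen set of its occurrences so that $\Delta$ remain. Fill the gaps with the missing letters in uniformly random order. The new word contains each letter $\Delta$ times, and its law is invariant under permutations of the positions. So it is uniform among such words, and its edges form a multigraph with the law of $R$.

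The number of erased letters has mean at most $n\sqrt\Delta/2$. It changes by at most one when a single letter of the original word changes. By the bounded differences inequality, it exceeds $n\sqrt\Delta$ with probability at most $\exp(-n/2)$.

Use the same subsampling coins on all pairs that have multiplicity one in both $G_0$ and $R$. Each resulting simple graph then differs from its counterpart on at most $2n\sqrt\Delta+2n\le3n\sqrt{d/s}$ pairs. Finally, relabel the first graph of each pair by the same $\pi^{-1}$. For the independent model, apply the construction to the two graphs separately. \qed

\subsection{Proof of Claim~\ref{cl:noise}}\label{app:noise}
Let $X_j$ be the set of matchings with $j$ edges on the $2m$ half-edges, with the uniform measure. Define $U_j:L^2(X_j)\to L^2(X_{j+1})$ by
\[U_jf(F)=\frac1{j+1}\sum_{e\in F}f(F-e).\]
Its adjoint $U_j^*$ averages over the extensions of a matching by one edge.

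Call a function on $X_j$ a \emph{junta} if, for some set $S$ of $2k$ half-edges, it is invariant under all permutations that fix $S$ pointwise. Let $V_j$ be the orthogonal complement of the span of the juntas. The maps $U_j$ and $U_j^*$ commute with permutations, so both send juntas to juntas. Consequently $U_jV_j\subseteq V_{j+1}$ and $U_j^*V_{j+1}\subseteq V_j$. For $j\le k$, the indicator of each element of $X_j$ is a junta, so $V_j=\{0\}$.

Two perfect matchings with the same edges inside $S$ differ by a permutation that fixes $S$ pointwise. A junta on $X_m$ therefore depends only on the edges inside $S$, and so it has degree at most $k$. We let $\Pi_k$ be the projection onto the span of the juntas on $X_m$.

Let $\lambda_j$ be the squared norm of $U_j:V_j\to V_{j+1}$, so that $\lambda_k=0$. Take $k<j\le m-2$ and $f\in V_j$. Expanding the square gives
\[\|U_jf\|_2^2=\frac1{j+1}\|f\|_2^2+\frac j{j+1}\,\E\big[f(F+e)f(F+e')\big].\]
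Here $F$ is uniform in $X_{j-1}$, and $e,e'$ are uniform disjoint pairs among the $N=2(m-j+1)$ uncovered half-edges. The disjointness graph on the pairs of an $N$-set is a Kneser graph, with eigenvalues $\binom{N-2}2$, $1$ and $-(N-3)$. So the second largest eigenvalue of its random walk is $\gamma_j=1/\binom{2(m-j)}2$. Applying this for each $F$, we get
\[\E\big[f(F+e)f(F+e')\big]\le\gamma_j\|f\|_2^2+(1-\gamma_j)\|U_{j-1}^*f\|_2^2\le\big(\gamma_j+(1-\gamma_j)\lambda_{j-1}\big)\|f\|_2^2 .\]
Therefore
\[1-\lambda_j\ge\frac j{j+1}(1-\gamma_j)(1-\lambda_{j-1}).\]
We have $\sum_{j\le m-2}\gamma_j\le\sum_{i\ge2}\frac1{i(2i-1)}=2\log2-1<\frac12$. Iterating the recursion yields
\[1-\lambda_j\ge\frac{k+1}{2(j+1)}\ge\theta:=\frac{k+1}{2m}\qquad\text{for } k\le j\le m-2 .\]

Let $h\in V_m$, and put $h_j=U_j^*\cdots U_{m-1}^*h\in V_j$. The last display gives $\|h_j\|_2^2\le\exp(-\theta(m-1-j))\|h\|_2^2$ for all $0\le j\le m$. Given $|R_s|=j$, the matching $R_s$ is uniform in $X_j$ and $\E[h(R)\mid R_s]=h_j(R_s)$. Since $m-|R_s|\sim\mathrm{Bin}(m,\delta)$ and $\theta\le1/2$,
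\[\big\|\E[h\mid R_s]\big\|_2^2\le\exp(\theta)\big(1-\delta(1-\exp(-\theta))\big)^m\|h\|_2^2\le2\exp\big(-\delta(k+1)/4\big)\|h\|_2^2 .\]
Finally, take $h=(I-\Pi_k)\E[g\mid R]$. Then $\|h\|_2^2=\E[gh]\le\|g\|_2\,\|\E[h\mid R_s]\|_2$, and the claim follows. \qed

\subsection{Proof of Claim~\ref{cl:dim}}\label{app:dim}
A \emph{pattern} is a multigraph $F$, with loops allowed, that has a distinguished root. An embedding of $F$ maps its vertices injectively into $[n]$, with the root going to $1$. It also maps the half-edges at each vertex injectively to half-edges at the image vertex, so that edges of $F$ go to edges of $R$. Let $\emb(F)$ be the number of embeddings.

The average over $\Gamma$ of the indicator of a partial matching is a multiple of some $\emb(F)$. So the invariant functions of degree at most $k$ are spanned by the functions $\emb(F)$ for patterns with at most $k$ edges.

Deleting an isolated non-root vertex changes $\emb(F)$ by a constant factor. Suppose next that $F$ has a non-root leaf attached to $u$, and let $F'$ be $F$ without that leaf. Take an embedding of $F'$ and an unused half-edge at the image of $u$. Its partner in $R$ is also unused, and lies either at a new vertex or at the image of some $w\in V(F')$. Counting these choices gives
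\[\big(\Delta-\deg_{F'}(u)\big)\emb(F')=\emb(F)+\sum_{w\in V(F')}\emb(F'+uw).\]
All patterns here other than $F$ have fewer vertices than $F$, and no more edges. By induction, it suffices to count the patterns whose non-root vertices all have degree at least two.

Let such a pattern have $v$ vertices and $e\le k$ edges. Then $v\le k+1$. If $\emb(F)$ is nonzero somewhere on $\calE$, then $e-v\le\beta k$, and so
\[\deg(\mathrm{root})+\sum_{w\ne\mathrm{root}}(\deg w-2)=2(e-v)+2\le2\beta k+2 .\]
Call the root and the vertices of degree at least three \emph{branch vertices}. Their degrees sum to at most $6\beta k+6$. The pattern thus consists of at most $3\beta k+3$ paths between branch vertices, possibly closed, together with a disjoint union of cycles.

Each path is described by its two endpoints and its length, with length zero denoting an absent path. This gives at most $(k+1)^{9\beta k+9}$ choices. The cycle lengths form a partition of an integer $j\le k$, and $j$ has at most $\exp(3\sqrt j)$ partitions. Multiplying these counts gives the bound $N_k$. \qed

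\section{Technical Details for Part II: Recovery}
\subsection{Proof of Claim~\ref{cl:design}}\label{app:design}
Let $a_\ell$ be the number of unlabeled rooted trees with $\ell$ vertices. Otter \cite{Ott48} proved that $a_\ell^{1/\ell}\to1/\alpha$. Since $s^2>\alpha$, we can fix $\ell$ with $a_\ell(s^\ell/2)^2\ge54$.

\emph{The first $\ell$ layers.} Let $\mathcal T_t$ be the set of unlabeled rooted trees with at most $\ell$ vertices and at most $t$ levels. We show by induction on $t\le\ell$ that we can satisfy (i) with $K_t=|\mathcal T_t|$, and with the entries of $\Lambda_t$ as close as we wish to $(s^{|\tau|})_{\tau\in\mathcal T_t}$. For $t=1$, we have $\Lambda_1=s$.

A tree $\tau\in\mathcal T_{t+1}$ is determined by the multiplicities $(n_a)_{a\in\mathcal T_t}$ of the subtrees below its root. Let $h_\tau(g)=\prod_a\mathrm{He}_{n_a}(g_a)$, where the $\mathrm{He}_j$ are the orthonormal Hermite polynomials. The functions $h_\tau$ are orthonormal, and
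\[s\,\E\,h_\tau(g)h_{\tau'}(g')=\one\{\tau=\tau'\}\;s\prod_a(\Lambda_t)_{aa}^{n_a}.\]
By induction, the diagonal values are as close as we wish to $s^{|\tau|}$.

Trigonometric polynomials with real frequencies are dense in Gaussian $L^2$. Approximate the $h_\tau$ by such polynomials and orthonormalize them, obtaining a map $\phi$. The matrix $s\,\E\phi(g)\phi(g')^\top$ is symmetric, because $(g,g')$ is exchangeable. Rotate $\phi$ so that this matrix becomes diagonal, and call the results $\phi_t$ and $\Lambda_{t+1}$. By Weyl's inequality, the entries of $\Lambda_{t+1}$ are again as close as we wish to $s^{|\tau|}$.

At $t=\ell$, we thus have $a_\ell$ coordinates with correlation at least $s^\ell/2$. The maps chosen so far depend only on $s$.

\emph{The remaining layers.} Suppose that $N\ge3$ coordinates have correlation at least $\varrho$. Let $\psi$ be the multiple of $\sin$ with unit Gaussian $L^2$ norm. For scalar standard Gaussians with correlation $\lambda\ge0$, we have $\E\psi(g)\psi(g')=\sinh(\lambda)/\sinh(1)\ge0.85\lambda$.

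Take as new features the products $\psi(g_a)\psi(g_b)$, for $a<b$ among these $N$ coordinates. The function $\psi$ is odd and the pairs $(g_a,g_a')$ are independent, so (i) holds with a diagonal $\Lambda_{t+1}$. We obtain $N'=\binom N2\ge N^2/3$ coordinates. Since $s>0.58$, their correlations are at least $\varrho'=\varrho^2/3$. Hence
\[N'\varrho'^2/27\ge(N\varrho^2/27)^2 .\]
After $j$ such layers, we have $N\varrho^2\ge2^{2^j}$ and $N\le a_\ell^{2^j}$. Stop at the first $j$ with $2^{2^j}\ge\log^2n$. Then $2^j=O(\log\log n)$, which gives the stated bounds on $T$ and $K_t$. \qed

\subsection{Proof of Lemma~\ref{lem:res}}\label{app:res}
\emph{Local trees.} Consider a Galton--Watson tree with Poisson$(d/s)$ offspring. Give each edge two independent Bernoulli$(s)$ marks $\xi,\xi'$, which record membership in $A$ and in $B$. The marked parent balls of radius $T$ around two fixed vertices can be coupled with two independent such trees, with failure probability $n^{-1+o(1)}$. Indeed, outside an event of probability $n^{-\omega(1)}$, a breadth-first exploration meets $O((2d/s)^{T+1})=n^{o(1)}$ vertices. At each of them, both the chance of a collision and the total variation distance between the binomial and Poisson offspring laws are $n^{-1+o(1)}$.

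Let $Y^t,Y'^t$ be the root fields in the two marked subtrees. For every function $h$ bounded by a constant, the coupling gives
\begin{align}
\E\Big(\frac1n\sum_ih(y_i^t)-\E h(Y^t)\Big)^2\le n^{-1+o(1)}. \label{eq:emp}
\end{align}

\emph{Gaussian approximation.} By \eqref{eq:field}, the vector $(Y^{t+1},Y'^{t+1})$ is centered compound Poisson, with rate $d/s$ and jumps distributed as $d^{-1/2}(\xi\phi_t(Y^t),\xi'\phi_t(Y'^t))$. Its covariance has diagonal blocks $\E\phi_t(Y^t)\phi_t(Y^t)^\top$ and off-diagonal block $s\,\E\phi_t(Y^t)\phi_t(Y'^t)^\top$.

Let $(g,g')$ be as in Claim~\ref{cl:design}(i). Let $\eta_t$ be the supremum of $|\E h(Y^t,Y'^t)-\E h(g,g')|$ over functions $h$ of at most $2C_0$ coordinates whose derivatives of orders $0$ to $3$ are bounded by one. By (i) and (ii), the covariance blocks above are entrywise within $C\eta_t$ of $I$ and $\Lambda_{t+1}$.

Let $(Z_\theta)$ be the centered compound Poisson process with $Z_1=(Y^{t+1},Y'^{t+1})$. Let $(G_\theta)$ be an independent Brownian motion whose covariance at time one has blocks $I$ and $\Lambda_{t+1}$. Differentiate $\E h(Z_\theta+G_{1-\theta})$ in $\theta$, and expand the jump term by Taylor's formula. The second-order terms cancel up to $C\eta_t$, and the remainder is at most $Cd\cdot d^{-3/2}$. Therefore $\eta_{t+1}\le C(\eta_t+d^{-1/2})$. Since $\eta_0=0$, \eqref{eq:par} gives
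\begin{align}
\eta_t\le C^Td^{-1/2}\le K^{-2+o(1)}\qquad\text{for all } t\le T. \label{eq:clt}
\end{align}

\emph{The residual.} We have $\rho^0=0$. For $t\ge1$ and $l\sim i$, definition \eqref{eq:field} gives $y_l^t=y^t_{l\to i}+d^{-1/2}\phi_{t-1}(y^{t-1}_{i\to l})$. It also gives $\phi_{t-1}(y^{t-1}_{i\to l})=\phi_{t-1}(y_i^{t-1})+O(d^{-1/2})$ in each coordinate. On $\calG$, a Taylor expansion of $\phi_t(y_l^t)$ around $y^t_{l\to i}$ therefore yields, coordinatewise,
\[\rho_i^t=\Big(O_t-\frac1d\sum_{l\sim i}\nabla\phi_t(y^t_{l\to i})\Big)\phi_{t-1}(y_i^{t-1})+\sqrt d\Big(\frac1n\sum_j\phi_t(y_j^t)-\mu_t\Big)+O(d^{-1/2}).\]
The matrix in the first bracket has at most $C_0$ nonzero entries per row. On the tree, each entry has mean $O(\eta_t)$ and variance $O(1/d)$. On $\calG$ the entries are bounded, so passing from the tree to the graph adds $n^{-1+o(1)}$ to their second moments. By \eqref{eq:emp}, the second term has $L^2$ norm $n^{-1/2+o(1)}$. The lemma now follows from \eqref{eq:clt}. \qed

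\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
By the coupling in Appendix~\ref{app:res}, the expected number of vertices that are not tame is $n^{o(1)}$. Markov's inequality gives the first assertion.

\emph{Proof of (a).} By \eqref{eq:clt}, the covariance blocks of $(Y^T,Y'^T)$ are entrywise within $K^{-2+o(1)}$ of $I$ and $\Lambda_T$. The fourth cumulants of this compound Poisson vector are $O(1/d)$. Hence $\langle Y^T,Y'^T\rangle$ has mean at least $(1-o(1))Kr$ and variance $O(K+K^2/d)=O(K)$. By Chebyshev's inequality, it falls below $0.9Kr$ with probability $O(1/(Kr^2))=o(1)$. The coupling and Markov's inequality give (a).

\emph{Removing a small set.} For a set $I$ with $1\le|I|\le k$ and for $l\notin I$, let $F_l^I\in\bbR^K$ be the value of $\phi_{T-1}(y_l^{T-1})$ computed in the graph $A-I$. For $i\in I$, put
\[w_i^I=\frac1{\sqrt d}\sum_{l\notin I}\Big(A_{il}-\frac dn\Big)F_l^I .\]
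Define $w_i'^I$ from $B$ in the same way. On $\calG$, deleting $I$ changes only $n^{o(1)}$ fields. Apply \eqref{eq:emp} to the coordinates of $\phi_{T-1}$ and to their pairwise products, and use \eqref{eq:clt}. With probability $1-o(1)$, we then have, simultaneously for all $I$,
\begin{align}
\Big\|\frac1n\sum_{l\notin I}F_l^I-\mu_{T-1}\Big\|_\infty\le n^{-1/3},\qquad\frac1n\sum_{l\notin I}F_l^I(F_l^I)^\top\preceq2\,\mathrm{Id}. \label{eq:loo}
\end{align}
Let $i\in I$ be tame. Fewer than $|I|$ branches of its ball contain another vertex of $I$. If the branch at a neighbor $l$ contains none, then $y^{T-1}_{l\to i}$ is the field of $l$ in $A-I$. Together with the first bound in \eqref{eq:loo}, this gives
\begin{align}
\|y_i-w_i^I\|\le C|I|\sqrt{K/d}. \label{eq:close}
\end{align}

Now condition on the marked parent graph outside $I$, and assume the second bound in \eqref{eq:loo}, which is determined by that graph. The pairs $(A_{il},B_{il})$ with $i\in I$ and $l\notin I$ remain independent. Fix a unit vector $z$ and a nonempty $I'\subseteq I$. Then $\sum_{i\in I'}\langle w_i^I,z\rangle$ is a sum of independent centered terms, each bounded by $C_0\sqrt{K/d}$, with total variance at most $2|I'|$. Since $d\ge K^4$, Bernstein's inequality gives
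\begin{align}
\Pr\Big(\sum_{i\in I'}\langle w_i^I,z\rangle\ge\theta\sqrt{|I'|}\Big)\le\exp(-\theta^2/5)\qquad\text{for } 0\le\theta\le4\sqrt K. \label{eq:bern}
\end{align}
All of these statements also hold for $B$.

\emph{Proof of (c).} Apply \eqref{eq:bern} with $I'=I$ and $\theta=4\sqrt K$ to a $1/2$-net of the unit sphere with at most $5^K$ points. This shows that $\|\sum_{i\in I}w_i^I\|\le8\sqrt{K|I|}$, except with probability $\exp(-K)$. Since $k=O(K/\log^2n)$, there are only $\exp(o(K))$ sets $I$, so the bound holds for all of them with probability $1-o(1)$. By \eqref{eq:close} and $k^3=o(d)$, replacing $w_i^I$ by $y_i$ adds $o(\sqrt{K|I|})$.

\emph{Proof of (b).} Take $I=\{i,j\}$ and $I'=\{i\}$. The vector $w_j'^I$ is conditionally independent of $w_i^I$, so we may apply \eqref{eq:bern} in its direction, with $\theta=4\sqrt{\log n}$. After a union bound over the pairs, $\langle w_i^I,w_j'^I\rangle\le4\sqrt{\log n}\,\|w_j'^I\|$ for all $i\ne j$ with probability $1-o(1)$. For tame $i$ and $j$, part (c) and \eqref{eq:close} then give $\langle y_i,y_j'\rangle\le C\sqrt{K\log n}$. This is $o(Kr)$, because $Kr\ge\sqrt K\log n$. \qed

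\end{document}
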